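\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\XX}{\vec{X}}
\newcommand{\xx}{\vec{x}}
\newcommand{\YY}{\vec{Y}}
\newcommand{\yy}{\vec{y}}
\newcommand{\ZZ}{\vec{Z}}
\newcommand{\zz}{\vec{z}}
\newcommand{\uu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\sat}{\models}
\renewcommand{\phi}{\varphi}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\disc}{\mathit{disc}}
\newcommand{\true}{\mathit{true}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\TF}{\mathit{TF}}
\newcommand{\LS}{\mathcal{L}(\S)}
\newcommand{\LSd}{\mathcal{L}^d(\S)}
\newcommand{\MSc}{\mathcal{M}_c^{\S}}
\newcommand{\AXpd}{\mathit{AX}^{+,d}}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

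\title{Causal Models with Constraints:\\ A Short Proof of Soundness and Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal models with constraints describe variables that are related both
by causal equations and in non-causal ways. Beckers, Halpern, and
Hitchcock introduced these models, together with an operation that
\emph{disconnects} variables from their equations, and gave a sound and
complete axiomatization. We give a short, self-contained proof of their
theorem. The original argument eliminates disconnection in favor of
intervention. We go the other way, and treat an intervention as a
disconnection followed by an observation. In a given context, a model is
then described by one set of states for each set of disconnected
variables. The axioms turn into elementary statements about these sets,
which together restate the definition of a model. This gives soundness
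and completeness in a single argument.
\end{abstract}

\section{Introduction}

A standard causal model lets us set any of its endogenous variables to
any values. This is inappropriate when the variables are linked by
definition rather than by causation. For example, no intervention can
make the temperature both $35$ degrees Celsius and $104$ degrees
Fahrenheit. Beckers, Halpern, and Hitchcock \cite{BHH23} (BHH from now
on) handle such cases by adding to the model a set of admissible settings
of the variables, by allowing variables to have no equation, and by
adding to the language an operation that removes equations. Their main
theorem is that an axiom system $\AXpd$ is sound and complete for the
resulting logic.

Their proof, which is the only one that we know of, first eliminates
disconnection from the language. It then builds a model from a maximal
consistent set, and proves a truth lemma: a formula holds in the model
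iff it is in the set. This takes modal reasoning to reduce to formulas of
a special form, and then an induction with a case analysis in each
direction. For the reduction and the inductive step, the reader is
referred to Halpern \cite{Hal00}. Soundness is proved separately, axiom
by axiom.

Our purpose is to show that most of this work can be avoided. Setting
$\YY$ to $\yy$ has the same effect as removing the equations for $\YY$
and then keeping the solutions in which $\YY=\yy$. So all that matters
about a model, in a given context, is which states remain possible when
each set of variables is disconnected. We call a list of such sets of
states a \emph{table}. The axioms fall into three groups, with the
following meanings:
\begin{itemize}
\item the truth values of formulas come from a table;
\item each entry of the table is an intersection, with one condition for
  the constraints and one for each variable that is still connected;
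\item the condition for each variable is either vacuous or an equation.
\end{itemize}
Together, these statements are the definition of a causal model with
constraints. Each group of axioms is \emph{equivalent} to its statement,
given the preceding ones, so neither a truth lemma for the model nor a
separate soundness proof remains to be done. The only result that we
assume is the completeness of propositional logic.

Several of the ingredients have appeared before. Reading the equations
off the interventions on all variables but one, and inducting on the
number of variables not intervened on, go back to Halpern \cite{Hal00}.
The model at which we arrive is essentially that of BHH. Our first step
is a variant of a result of Halpern and Peters \cite{HP22}.
Section~\ref{sec:discussion} describes these and other debts in more
detail.

Section~\ref{sec:review} recalls causal models and their language.
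Section~\ref{sec:constraints} adds constraints and disconnection, and
defines tables. Section~\ref{sec:axioms} contains the axioms, the
theorem, and its proof.

\section{Causal Models}\label{sec:review}

We use the definitions and notation of BHH. A \emph{signature}
$\S=(\U,\V,\R)$ consists of a set $\U$ of exogenous variables, a set $\V$
of endogenous variables, and a nonempty range $\R(X)$ for each variable
$X$. As in their theorem, $\U$, $\V$, and all the ranges are finite. For
a set $\XX$ of variables, $\R(\XX)$ is the set of assignments of values
to $\XX$. Elements $\uu$ of $\R(\U)$ are \emph{contexts}, and elements
$\vv$ of $\R(\V)$ are \emph{states}.

In a \emph{causal model} $(\S,\F)$, the component $\F$ supplies a
function
\[
F_X:\R(\U)\times\R(\V-\{X\})\rightarrow\R(X)
\]
for some, not necessarily all, of the variables $X\in\V$. The pair
$(\uu,\vv)$ \emph{satisfies the equation for $X$} if $x=F_X(\uu,\yy)$,
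where $x$ and $\yy$ are the values that $\vv$ gives to $X$ and to
$\V-\{X\}$. The equations may be cyclic.

An \emph{event} is a Boolean combination of \emph{primitive events}
$X=x$, where $X\in\V$ and $x\in\R(X)$. Events are true or false in states
in the obvious way. We write $\XX=\xx$ for the conjunction of the
corresponding primitive events; the empty conjunction is $\true$. A
\emph{basic causal formula} has the form $[\YY\gets\yy]\phi$, where
$\YY\subseteq\V$, $\yy\in\R(\YY)$, and $\phi$ is an event. The order in
which the variables of $\YY$ are listed is immaterial. The language $\LS$
consists of the Boolean combinations of basic causal formulas. Thus,
events occur only under a modal operator, and modal operators are not
nested. As usual, $\dia{\cdots}\phi$ stands for $\neg[\cdots]\neg\phi$.

\section{Causal Models With Constraints}\label{sec:constraints}

A \emph{causal model with constraints} is a triple $M=(\S,\F,\C)$, where
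$(\S,\F)$ is a causal model and $\C\subseteq\R(\U)\times\R(\V)$. The
class of all such models with signature $\S$ is denoted $\MSc$. The
language $\LSd$ is defined like $\LS$, but its basic causal formulas have
the more general form $[\disc(\XX),\YY\gets\yy]\phi$, where $\XX$ and
$\YY$ are disjoint subsets of $\V$. Either set may be empty, in which
case we omit it. This formula is true in $(M,\uu)$ if $\phi$ holds in
every state $\vv$ such that $(\uu,\vv)$ is in $\C$ and solves the
following system: the equations of $\F$, with any equations for variables
in $\XX\cup\YY$ removed, and with $\YY=\yy$ added. Boolean connectives
have their usual meaning. A formula is \emph{valid} if it is true in
$(M,\uu)$ for all $M\in\MSc$ and all contexts $\uu$.

We now restate this semantics. A \emph{table} is any function $K$ that
assigns to each $\XX\subseteq\V$ a set $K(\XX)$ of states. A table gives
truth values to the formulas of $\LSd$ by the rule
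\begin{equation}\label{eq:table}
\begin{split}
&K\sat[\disc(\XX),\YY\gets\yy]\phi \quad\text{iff}\\
&\qquad\text{every state in $K(\XX\cup\YY)$ that satisfies $\YY=\yy$
satisfies $\phi$.}
\end{split}
\end{equation}
In particular, $K\sat\dia{\YY\gets\yy}\phi$ iff some state in $K(\YY)$
satisfies $\YY=\yy\land\phi$.

The \emph{table of $(M,\uu)$} assigns to $\XX$ the set of states $\vv$
such that $(\uu,\vv)$ is in $\C$ and satisfies all the equations of $\F$
for variables outside $\XX$. For this table, (\ref{eq:table}) is just the
definition of truth in $(M,\uu)$. So $(M,\uu)$ and its table satisfy the
same formulas.

\begin{example}
Consider a finite version of the temperature example of BHH. The
variables $\TC$ and $\TF$ have ranges $\{35,40\}$ and $\{95,104\}$, the
constraint is $\TF=1.8\,\TC+32$, and the only equation is $\TC=U$. In the
context $U=35$, the table is
\begin{align*}
K(\emptyset)=K(\{\TF\})&=\{(35,95)\},\\
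K(\{\TC\})=K(\{\TC,\TF\})&=\{(35,95),(40,104)\}.
\end{align*}
No state in $K(\{\TF\})$ has $\TF=104$, so the intervention
$\TF\gets104$ has no solution. If we also disconnect $\TC$, then we look
in $K(\{\TC,\TF\})$ instead, and find the solution $(40,104)$.
\end{example}

\section{A short proof of soundness and completeness}\label{sec:axioms}

The system $\AXpd$ consists of the following axiom schemes and rule. We
keep the names that they have in \cite{BHH23}. The schemes D9$'$, D9$''$,
and DSC are due to BHH. The rest come from \cite{Hal00,HP22}, which build
on work of Galles and Pearl \cite{GP98}.

\begin{itemize}
\item[D0.] All instances of propositional tautologies.
\item[D1.] $[\YY\gets\yy](X=x\rimp X\ne x')$, for distinct
  $x,x'\in\R(X)$.
\item[D2.] $[\YY\gets\yy](\bigvee_{x\in\R(X)}X=x)$.
\item[D3.] $\dia{\XX\gets\xx}(W=w\land\phi)\rimp
  \dia{\XX\gets\xx,W\gets w}\phi$, for $W\notin\XX$.
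\item[D4.] $[\XX\gets\xx](\XX=\xx)$.
\item[D5.] $\bigl(\dia{\XX\gets\xx,Y\gets y}(W=w\land\ZZ=\zz)$\\
  \mbox{}\quad${}\land\dia{\XX\gets\xx,W\gets w}(Y=y\land\ZZ=\zz)\bigr)$\\
  \mbox{}\quad${}\rimp\dia{\XX\gets\xx}(W=w\land Y=y\land\ZZ=\zz)$,\\
  for distinct $W,Y\notin\XX$ and $\ZZ=\V-(\XX\cup\{W,Y\})$.%
  \footnote{The condition $W\ne Y$ is implicit in \cite{BHH23}. Halpern
  \cite{Hal13} points out that the reversibility axiom needs it.}
\item[D7.] $([\XX\gets\xx]\phi\land[\XX\gets\xx](\phi\rimp\psi))\rimp
  [\XX\gets\xx]\psi$.
\item[D8.] $[\XX\gets\xx]\phi$, for $\phi$ a propositional tautology.
\item[D9$'$.] $\bigl(\dia{\YY\gets\yy}(X=x)\land\dia{\YY\gets\yy}(X=x')$\\
  \mbox{}\quad${}\land\dia{\YY\gets\yy^*,X\gets x''}\true\bigr)
  \rimp\dia{\YY\gets\yy^*}(X=x'')$,\\
  for $\YY=\V-\{X\}$ and $x\ne x'$.
\item[D9$''$.] $\bigl(\bigwedge_{x\in\R(X)}
  \dia{\YY\gets\yy,X\gets x}\true\bigr)\rimp\dia{\YY\gets\yy}\true$,
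  for $\YY=\V-\{X\}$.
\item[DSC.] $[\disc(\XX),\YY\gets\yy]\phi\Leftrightarrow
  \bigwedge_{\xx\in\R(\XX)}[\XX\gets\xx,\YY\gets\yy]\phi$.
\item[MP.] From $\phi$ and $\phi\rimp\psi$, infer $\psi$.
\end{itemize}

We use the completeness of propositional logic in the following standard
form.
\begin{itemize}
\item[PC.] If a set $T$ of propositional formulas contains all
  tautologies and is closed under MP, then a formula is in $T$ iff it is
  true under every truth assignment that satisfies $T$.
\end{itemize}

\begin{theorem}\label{thm:main}
{\rm\cite{BHH23}} For every finite signature $\S$, a formula of $\LSd$ is
provable in $\AXpd$ iff it is valid in $\MSc$.
\end{theorem}

\begin{proof}
View the basic causal formulas as propositional atoms, and call a truth
assignment to them a \emph{valuation}. Since $\AXpd$ includes D0 and its
only rule is MP, PC shows that a formula is provable iff it is true under
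every valuation that satisfies the axioms. It thus suffices to show that
\emph{a valuation satisfies the axioms iff it is given by the table of
some pair $(M,\uu)$}. We do this by translating the axioms, one group at
a time.

\medskip\noindent
\textbf{Step 1.} \emph{A valuation satisfies D1, D2, D4, D7, D8, and DSC
iff it is given by a table.}

\smallskip
In a table, $[\YY\gets\yy]$ quantifies universally over a set of states
that satisfy $\YY=\yy$. This gives D1, D2, D4, D7, and D8. The two sides
of DSC quantify over the same states of $K(\XX\cup\YY)$; the right side
just sorts them by the value of $\XX$.

Conversely, take a valuation that satisfies these axioms, and fix $\YY$
and $\yy$. By D8 and D7, the set $T$ of events $\phi$ for which
$[\YY\gets\yy]\phi$ is true contains all tautologies and is closed under
MP. Let $S(\YY,\yy)$ be the set of truth assignments to the primitive
events that satisfy $T$. By D1 and D2, each of them gives every
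endogenous variable exactly one value, and so is a state. By D4, each of
them satisfies $\YY=\yy$. Hence, if we put
\[
K(\YY)=\bigcup_{\yy\in\R(\YY)}S(\YY,\yy),
\]
then $S(\YY,\yy)$ consists exactly of the states in $K(\YY)$ that satisfy
$\YY=\yy$. Now PC says that the valuation agrees with $K$ on all formulas
$[\YY\gets\yy]\phi$. Since both satisfy DSC, they agree on all basic
causal formulas.

\medskip\noindent
\textbf{Step 2.} \emph{A table $K$ satisfies D3 and D5 iff}
\begin{equation}\label{eq:meet}
K(\XX)=K(\V)\cap\bigcap_{Z\in\V-\XX}K(\V-\{Z\})
\qquad\text{for all }\XX\subseteq\V.
\end{equation}

D3 says that if some state in $K(\XX)$ satisfies
$\XX=\xx\land W=w\land\phi$, then so does some state in
$K(\XX\cup\{W\})$. Here $\phi$ can be $\V=\vv$ for any state $\vv$. In
D5, the values $\xx,w,y,\zz$ make up an arbitrary state, and the three
modal formulas say that this state is in $K(\XX\cup\{Y\})$,
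$K(\XX\cup\{W\})$, and $K(\XX)$. So the two schemes are equivalent,
respectively, to
\begin{align*}
K(\XX)&\subseteq K(\XX\cup\{W\})
  &&\text{for }W\notin\XX,\\
K(\XX)&\supseteq K(\XX\cup\{W\})\cap K(\XX\cup\{Y\})
  &&\text{for distinct }W,Y\notin\XX.
\end{align*}
Both inclusions are immediate from (\ref{eq:meet}). Conversely, the first
inclusion gives (\ref{eq:meet}) when $|\V-\XX|\le1$. It also turns the
second inclusion into an equality, which gives (\ref{eq:meet}) for $\XX$
from (\ref{eq:meet}) for $\XX\cup\{W\}$ and $\XX\cup\{Y\}$. So
(\ref{eq:meet}) follows by induction on $|\V-\XX|$.

\medskip\noindent
\textbf{Step 3.} \emph{A table $K$ for which (\ref{eq:meet}) holds
satisfies D9$'$ and D9$''$ iff, for each $X\in\V$, writing
$\YY=\V-\{X\}$, we have}
\begin{equation}\label{eq:graph}
K(\YY)=K(\V)\qquad\text{or}\qquad
K(\YY)=\{(\yy,x)\in K(\V):x=f_X(\yy)\}
\end{equation}
\emph{for some function $f_X:\R(\YY)\rightarrow\R(X)$.}

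\smallskip
Fix $X$. For $\yy\in\R(\YY)$, let
\[
A_{\yy}=\{x:(\yy,x)\in K(\V)\},\qquad
B_{\yy}=\{x:(\yy,x)\in K(\YY)\}.
\]
Thus, $\dia{\YY\gets\yy,X\gets x}\true$ says that $x\in A_{\yy}$, and
$\dia{\YY\gets\yy}(X=x)$ says that $x\in B_{\yy}$. By (\ref{eq:meet}),
$B_{\yy}\subseteq A_{\yy}$. The instances of the two schemes for $X$
therefore say the following.
\begin{itemize}
\item[D9$'$:] If some $B_{\yy}$ has more than one element, then
  $K(\YY)=K(\V)$.
\item[D9$''$:] For each $\yy$, if $A_{\yy}=\R(X)$, then
  $B_{\yy}\ne\emptyset$.
\end{itemize}
If $K(\YY)=K(\V)$, both statements hold. Otherwise, they hold iff, for
each $\yy$, either $B_{\yy}$ is a singleton, or $B_{\yy}$ is empty and
$A_{\yy}$ omits some value of $X$. This says precisely that each
$B_{\yy}$ has the form $A_{\yy}\cap\{f_X(\yy)\}$ for some value
$f_X(\yy)\in\R(X)$, which is the second alternative in (\ref{eq:graph}).

\medskip
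By the three steps, a valuation satisfies the axioms iff it is given by a
table for which (\ref{eq:meet}) and (\ref{eq:graph}) hold. The table of
any pair $(M,\uu)$ has these properties by definition, with
$f_X=F_X(\uu,\cdot)$ when $F_X$ is defined. Conversely, given a table $K$
with these properties, let $\C=\R(\U)\times K(\V)$. Leave $F_X$ undefined
if the first alternative in (\ref{eq:graph}) holds, and otherwise put
$F_X(\uu,\yy)=f_X(\yy)$. For any context $\uu$, (\ref{eq:meet}) and
(\ref{eq:graph}) then say that $K(\XX)$ consists of the states that
satisfy the constraints and the equations for the variables outside
$\XX$. That is, $K$ is the table of $((\S,\F,\C),\uu)$.
\end{proof}

\section{Discussion and Related Work}\label{sec:discussion}

We have proved the theorem of BHH, for the same language, axioms, and
class of models, by showing that the axioms spell out the definition of
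the table of a model. We close by comparing the argument with earlier
work.

First, the model at the end of the proof is essentially the canonical
model of BHH. In particular, the idea in Step~3 of letting an equation
return a value that the constraints exclude is theirs. There is little
freedom here: since $\vv\in K(\XX)$ iff
$K\sat\dia{\disc(\XX)}(\V=\vv)$, any two model-context pairs that
satisfy the same formulas have the same table. What we have simplified is
the verification. BHH define the equations by cases, and then show that
the model agrees with the maximal consistent set, revisiting the cases in
both directions. Here, agreement on all formulas is settled in Step~1,
before any equation is mentioned, and the remaining steps only describe
the sets $K(\XX)$. Maximal consistent sets survive only in the guise of
PC. Halpern's induction \cite{Hal00} survives in Step~2, as a fact about
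intersections that involves no model and no formula.

Second, the closest precedent for the plan of the proof is the work on
generalized structural equations models (GSEMs), which list the outcomes
of each intervention in each context \cite{PH21}. A table carries the
same information as a finite GSEM with one context in which all
interventions are allowed; it merges the outcomes of all the
interventions on the same set of variables. Halpern and Peters
\cite[Theorem~5.2]{HP22} show that D0, D1, D2, D4, D7, D8, and MP
axiomatize finite GSEMs, which is in substance Step~1 without
disconnection. Peters and Halpern also show that, when all interventions
are allowed, the finite GSEMs that satisfy Halpern's axioms are those
equivalent to standard causal models (see \cite[Theorem~5.4]{HP22}).
These results do not cover D9$'$, D9$''$, or DSC, and we do not use them.
Viewing an intervention as a cut followed by conditioning is familiar for
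probabilistic models; see the cut operation of Jacobs, Kissinger, and
Zanasi \cite{JKZ19} and its treatment by Lorenz and Tull \cite{LT23}.

Third, only Step~3 depends on what kind of equations are allowed, so it
is easy to replace. For example, BHH suggest letting $F_X$ return a set
of values, so that the equation for $X$ becomes $x\in F_X(\uu,\yy)$. If
arbitrary sets are allowed, including the empty set, then the table of
every model still satisfies (\ref{eq:meet}). Moreover, every table that
satisfies (\ref{eq:meet}) now comes from a model: take
$\C=\R(\U)\times K(\V)$ and $F_X(\uu,\yy)=B_{\yy}$. Steps 1 and 2 thus
show that $\AXpd$ without D9$'$ and D9$''$ is sound and complete for this
class. Set-valued equations have been axiomatized in other frameworks by
Barbero \cite{Bar23} and Beckers \cite{Bec24}.

\end{document}
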